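\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{property}{Property}
\newtheorem{remark}{Remark}

\newcommand{\xH}{x^{\rm H}}
\newcommand{\xd}{x^{\rm d}}
\newcommand{\ux}{\underline{x}}
\newcommand{\ox}{\overline{x}}
\newcommand{\uP}{\underline{P}}
\newcommand{\oP}{\overline{P}}
\newcommand{\ug}{\underline{g}}
\newcommand{\og}{\overline{g}}

\title{Synchronization of heterogeneous elliptic bursters\\ via exponentially weak synaptic coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that elliptic bursting neurons can be synchronized against a \emph{fixed} mismatch by synapses that are \emph{exponentially weak} in the time scale separation. Each neuron has an explicit interval of possible burst periods. If the intervals have a common interior point, a strongly connected network of given diameter, started from an explicit set of phases, bursts synchronously for exponentially many cycles with high probability. If they have no common point, weak coupling cannot lock the network. We assume analytic neurons, exponentially small background noise, and a nonzero, possibly exponentially small, synaptic jitter. The positive result also needs a compression condition and a bound on the burst durations.
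\end{abstract}

\noindent\emph{Key words:} burst synchronization, heterogeneous networks, weak synaptic coupling, delayed Hopf bifurcation, slow-fast models

\section{Introduction}

Synchronization theorems trade coupling against heterogeneity. Under diffusive coupling, the gain must grow with the mismatch between the agents \cite{PL,LSh}, and the same is true of phase oscillators \cite{DB}. Lee and Sepulchre \cite{LS}, building on the fast threshold modulation of Somers and Kopell \cite{SK}, showed that spiking neurons do better in one respect: their rate of convergence to synchrony survives as the synapses weaken. Their tolerance to heterogeneity does not survive. A synapse of strength $g$ moves the threshold by $O(g)$, so locking in the limit $g\to0$ forces all uncoupled periods to coincide \cite[Section~6.1, item~3]{LS}. It is thus natural to ask whether neurons can tolerate a fixed mismatch at vanishing coupling. The paper \cite{LS} closes with another question, namely how heterogeneous \emph{bursting} neurons synchronize.

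We answer both questions for elliptic bursters, whose bursts start at a subcritical Hopf bifurcation and end at a fold of cycles \cite{Rinzel}. Let $\epsilon$ be the ratio of the time scales. To neuron $i$ we attach an interval $[\uP_i,\oP_i]$ of burst periods that depends neither on $\epsilon$ nor on the coupling. Under the assumptions of Sections~\ref{sec:model} and~\ref{sec:reduced}, and apart from the case of equality, locking at weak coupling is possible exactly when
\begin{equation}\label{eq:overlap}
\Omega:=\min_i\oP_i-\max_i\uP_i>0 .
\end{equation}
More precisely, consider $N$ neurons on a strongly connected graph of diameter $D$, with weakest synapse $\ug$ and relative synaptic jitter $\nu$. If \eqref{eq:overlap} holds and the initial phases lie in an explicit set, then with probability at least $1-p$ the onsets within each of the first $n$ bursts differ by at most a constant times
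\[
\epsilon\,D\,\log\frac{Nn}{p\,\nu\,\ug},
\]
provided that this quantity and the total input to each neuron are below a constant. The coupling enters only through its logarithm. The set of initial phases, the limiting rhythm, and the rate of convergence depend neither on the coupling nor on the graph. Spike frequencies need not match. The result concerns the differential equations at $\epsilon>0$.

The argument follows one cycle of the network.
\begin{enumerate}
\item After a burst, a neuron becomes exponentially close to rest. It therefore stays silent for a time of order one after its rest state has lost stability.
\item Throughout this delay, any input well above the noise is amplified into a burst. The delay is a capture window whose length does not shrink with the coupling.
\item The first neuron to burst recruits all the others, and the burst contracts the differences between their slow variables.
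\end{enumerate}

The mechanism in the second step is due to Izhikevich \cite{Izh00,Izh01}, whose work is the closest to ours. Using a canonical model near a Bautin bifurcation and simulations, he explained that input destroys the slow passage effect, and that quite different elliptic bursters can then synchronize within about one burst, most effectively when their spike frequencies match. To our knowledge, the criterion \eqref{eq:overlap}, the logarithmic bound, and a proof of persistent synchrony for general models and graphs are new. The delay itself was proved by Neishtadt \cite{Nei}; see \cite{Nei26} for recent work and \cite{BER,SRT,BG} for its sensitivity to noise. Other analyses of coupled bursters treat spike synchrony within the bursts of identical elliptic bursters \cite{AA}, or complete synchrony of identical neurons above a coupling threshold \cite{BLH}. The compression condition and the metric used in the third step come from \cite{SK,LS}.

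The result has three limitations. The background noise must be exponentially small, since larger noise removes the delay. Some jitter is needed to rule out exact cancellation among presynaptic spikes, and we prove no synchronization for $\nu=0$. Finally, we do not claim convergence from all initial phases, although the admissible fraction can be arbitrarily close to one (Section~\ref{sec:ex}).

Section~\ref{sec:mot} explains the mechanism on an example, and Section~\ref{sec:model} states the assumptions. Sections~\ref{sec:if} and~\ref{sec:reduced} derive and solve an integrate-and-fire model. Section~\ref{sec:main} proves the main theorem and its converse, and Section~\ref{sec:ex} verifies the assumptions in two families. The single-neuron estimates are proved in the appendices.

\emph{Notation:} The network is a directed graph without self-loops on $\mathcal N=\{1,\dots,N\}$, $N\ge2$, and $\mathcal N_i$ is the set of neurons presynaptic to $i$. The diameter $D$ is the largest directed distance between two nodes. The upper right Dini derivative is $D^+$.

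\section{A motivating example}\label{sec:mot}

This section is heuristic. Consider the canonical elliptic burster \cite{Izh00}
\begin{equation}\label{eq:canon}
\dot x=\frac{50|z|^2-1}{\theta},\qquad
\epsilon\dot z=\left(-x+{\rm i}\omega+2|z|^2-|z|^4\right)z+G,
\end{equation}
with $z\in\mathbb C$ and input $G$. A burst ends at $x=1$. The neuron then rests near $z=0$ while $x$ decreases at speed $1/\theta$, and the rest state loses stability after a time $\theta$.

In the following $t$ units of time, a perturbation is amplified by $\exp(t^2/2\theta\epsilon)$. Background noise of size $e^{-\kappa/\epsilon}$ thus starts the next burst only after the delay $w=\sqrt{2\kappa\theta}$. An input of size $g$ that arrives at time $t\in(0,w)$ starts it after a latency of about $(\theta/t)\,\epsilon\log(1/g)$.

If the short bursts are neglected, weak input can therefore impose any period between $\theta$ and $\theta+w$. For $2\kappa=0.81$, this range is $[1,1.9]$ when $\theta=1$ and about $[1.7,2.87]$ when $\theta=1.7$. The two uncoupled periods are far apart, but the ranges overlap, and $g$ appears in neither of them.

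\section{Model assumptions}\label{sec:model}

\subsection{Bursting model for individual neurons}

Neuron $i$ has one slow variable $x_i$ and $m\ge2$ fast variables $y_i$:
\begin{equation}\label{eq:neuron}
\dot x_i=h_i(x_i,y_i),\qquad
\epsilon\dot y_i=f_i(x_i,y_i)+b_i(y_i)G_i .
\end{equation}
In a conductance-based model, $b_i$ is the driving force times the unit vector in the voltage direction. Its sign plays no role.

The index $i$ stands for a parameter in a compact metric space $\Theta$, called the \emph{family}. All objects in the assumptions depend continuously on this parameter, with uniform neighborhoods and Lipschitz constants. We drop the index when discussing one neuron.

Fix a compact interval $I$ and a ball or box $\mathcal D\subset\mathbb R^m$ such that $f(x,\cdot)$ points strictly into $\mathcal D$ for all $x\in I$. The real functions $f$ and $h$ extend to bounded holomorphic functions on a complex neighborhood of $I\times\mathcal D$. On the whole real space, $f$, $h$ and $b$ are taken bounded and Lipschitz. The \emph{frozen system} is $y'=f(x,y)$ with $x$ constant.

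\begin{assumption}[Resting branch]\label{a:rest}
The frozen system has a continuous branch of equilibria $Y(x)\in\operatorname{int}\mathcal D$, $x\in I$. The Jacobian $J(x)$ at $Y(x)$ has a simple pair of eigenvalues $\mu(x)\pm{\rm i}\omega(x)$ with $\omega>0$, and its other eigenvalues have real parts below $\min\{\mu(x),0\}$. There is $\xH\in\operatorname{int}I$ such that $\mu>0$ for $x<\xH$ and $\mu<0$ for $x>\xH$. The spectral projection of $b(Y(x))$ on the pair is nonzero, and $h^0(x):=h(x,Y(x))<0$.
\end{assumption}

\begin{assumption}[Spiking branch]\label{a:spike}
There are $\ox\in(\xH,\max I)$ and a continuous branch of periodic orbits $\Gamma(x)\subset\mathcal D$, $x\le\ox$, with the following features.
\begin{enumerate}
\item[(a)] For $x<\ox$, $\Gamma(x)$ is hyperbolic and attracting.
\item[(b)] For $x\le\xH$, $\Gamma(x)$ attracts all points within a fixed distance of $Y(x)$, except those on the local strong stable manifold of $Y(x)$. This manifold has codimension two, and is the point $Y(x)$ when $m=2$.
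\item[(c)] For $x=\ox$, every orbit in $\mathcal D$ tends to $Y(\ox)$ or to $\Gamma(\ox)$. For $x>\ox$, every orbit in $\mathcal D$ tends to $Y(x)$.
\item[(d)] The time average $H(x)$ of $h$ over $\Gamma(x)$ is continuous and positive.
\end{enumerate}
\end{assumption}

These assumptions describe the usual bifurcation diagram of an elliptic burster. Analyticity is needed for the next lemma, which is due to Neishtadt \cite{Nei}. We recall the proof to show that it is uniform over $\Theta$.

\begin{lemma}\label{l:nei}
Under Assumption~\ref{a:rest}, there are $\kappa_0>0$ and, for small $\epsilon$, curves $Y_\epsilon$ with $\|Y_\epsilon-Y\|_{C^2(I)}=O(\epsilon)$ and
\[
|f(x,Y_\epsilon)-\epsilon Y_\epsilon'\,h(x,Y_\epsilon)|\le e^{-\kappa_0/\epsilon},\qquad x\in I .
\]
If $Y$ is constant, then $Y_\epsilon=Y$ works for every $\kappa_0$.
\end{lemma}

\begin{proof}
The functions $Y$, $Y'$ and $J^{-1}$ are holomorphic and bounded on a complex $\rho$-neighborhood of $I$. Put $E(U)=f(x,U)-\epsilon U'h(x,U)$, $U_0=Y$, $V_k=-J^{-1}E(U_k)$ and $U_{k+1}=U_k+V_k$. Let $e_k$ be the supremum of $|E(U_k)|$ on the $(\rho-kK\epsilon)$-neighborhood of $I$, so that $e_0=O(\epsilon)$. We have
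\begin{align*}
E(U_{k+1})={}&[f(x,U_{k+1})-f(x,U_k)-JV_k]-\epsilon V_k'h(x,U_{k+1})\\
&-\epsilon U_k'[h(x,U_{k+1})-h(x,U_k)].
\end{align*}
If $e_j\le2^{-j}e_0$ for $j\le k$, then $U_k-Y=O(\epsilon)$, and Cauchy's estimate gives $V_k'=O(e_k/K\epsilon)$ and $U_k'=O(1)$ on the next neighborhood. Hence $e_{k+1}\le C(\epsilon+1/K)e_k\le e_k/2$ for a large fixed $K$ and small $\epsilon$. Take $Y_\epsilon=U_k$ with $k=\lfloor\rho/2K\epsilon\rfloor$. The $C^2$ bound follows from Cauchy's estimate.
\end{proof}

\subsection{Synaptic coupling}

The input of neuron $i$ is
\begin{equation}\label{eq:input}
G_i=(1+\nu\xi_i)\,\Sigma_i+\sigma\xi_i,\qquad
\Sigma_i=\sum_{j\in\mathcal N_i}g_{ij}S_j(y_j),
\end{equation}
with weights $g_{ij}>0$ and a random signal $\xi_i(t)$. For $\nu=\sigma=0$, this is coupling of the type used in \cite{LS}. We write
\[
\ug=\min_i\min_{j\in\mathcal N_i}g_{ij},\qquad
\og=\max_i\sum_{j\in\mathcal N_i}g_{ij}.
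\]

\begin{assumption}[Localized coupling]\label{a:syn}
The function $S$ is Lipschitz with values in $[0,1]$ and vanishes on a neighborhood of $Y(I)$. There is $S_0>0$ such that $\max_{\Gamma(x)}S\ge4S_0$ for all $x\le\ox$.
\end{assumption}

Damping and amplification along the resting branch are measured by
\[
\Psi(x)=\int_x^{\xH}\frac{\mu(u)}{|h^0(u)|}\,du\ \ge0 .
\]

\begin{assumption}[Small noise]\label{a:noise}
Each $\xi_i$ is constant on the cells of the time grid $\epsilon\ell\,\mathbb Z$. Its values are uniform on $[-1,1]$ and independent across cells and neurons. Here $\ell\in(0,\ell_0]$ is fixed, and $\ell_0\le1$ is a constant of the family chosen in the appendices. The jitter satisfies $0<\nu\le1$. The background is $\sigma=e^{-\kappa/\epsilon}$ with a fixed $\kappa\in(0,\kappa_0]$ for which $\Psi(x)=\kappa$ has two roots $\ux$ and $\xd$ with
\[
\min I<\ux<\xH<\xd<\ox .
\]
\end{assumption}

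The passage from $\xd$ to $\xH$ damps a perturbation of order one down to the background. The passage from $\xH$ to $\ux$ amplifies the background back to order one.

\subsection{Silent phases and bursts}

Choose matrices $M(x)$, smooth in $x$, such that $\Lambda=MJM^{-1}$ is block diagonal on $\mathbb C\times\mathbb R^{m-2}$. The first block is multiplication by $\mu+{\rm i}\omega$. In a Lyapunov frame, the second block $\Lambda_s$ satisfies
\[
\langle\chi,\Lambda_s\chi\rangle\le(\min\{\mu,0\}-\lambda_0)|\chi|^2
\]
for some $\lambda_0>0$. After covering $\Theta$ by finitely many compact pieces, we can take $M$ continuous in the parameter, with uniform $C^2$ bounds on $M$ and $M^{-1}$. The deviation from rest is
\[
\eta=(z,\chi)=M(x)\,(y-Y_\epsilon(x)).
\]

Let $r>0$ be small. A \emph{silent phase} begins with $|\eta|\le r/2$ and $x\in[\xd,\max I]$. It ends at the \emph{onset}, the first time at which $|\eta|=r$. The following \emph{burst} ends at the first time at which $|\eta|\le r/2$ and $x\ge\xd$, and the next silent phase begins there. We denote the $k$-th onset of neuron $i$ by $s_i^k$ and the end of that burst by $e_i^k$.

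\section{Integrate-and-fire model}\label{sec:if}

Position on the resting branch is measured by the time left until a spontaneous onset:
\[
\tau(x)=\int_{\ux}^x\frac{du}{|h^0(u)|},\qquad w=\tau(\xH),\qquad T=\tau(\ox).
\]
For a burst that starts at $\tau(x)=\phi$, put
\[
B(\phi)=\int_{\tau^{-1}(\phi)}^{\ox}\frac{du}{H(u)},\qquad A(\phi)=B(\phi)+T .
\]
In the singular limit, $B(\phi)$ is the duration of this burst, and the next spontaneous onset is due $A(\phi)$ after its start. The time since the end of the previous burst, measured at the end of this one, is $A(\phi)-\phi$. As $\phi$ runs through $[0,w]$, this time decreases strictly from
\[
\oP=A(0)\qquad\text{to}\qquad\uP=A(w)-w .
\]
Thus $\oP$ is the uncoupled period, and $\uP$ is the period without the delay.

The next lemma turns this description into estimates at $\epsilon>0$ that hold whatever the other neurons do.

\begin{lemma}\label{l:single}
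Let Assumptions~\ref{a:rest}--\ref{a:noise} hold. For every small $\zeta>0$ there are $r,G_0,\epsilon_0,\gamma_0>0$ and $L\ge1$ such that, if $\epsilon\le\epsilon_0$ and $2\og+\sigma\le G_0$, each silent phase of each neuron has Properties~\ref{p:silent}--\ref{p:escape}.
\end{lemma}

\begin{property}[Silence]\label{p:silent}
As long as the phase lasts and $\tau(x)\ge-\zeta$, the output $S(y)$ is zero, $x$ decreases, and $t+\tau(x(t))$ varies by at most $\zeta$. The onset cannot occur while $\tau(x)>w+\zeta$.
\end{property}

\begin{property}[Delay]\label{p:delay}
If $\Sigma\le\sigma$ from the passage through $\xd$ until the onset, then $\tau(x)\le\zeta$ at the onset.
\end{property}

\begin{property}[Burst]\label{p:burst}
Suppose that the onset occurs at time $s$ with $\tau(x(s))\ge-\zeta$. Then $S(y)\ge2S_0$ at some grid time in $[s,s+L\epsilon]$, and the burst ends at a time $e$ with
\[
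|e-s-B(\tau(x(s)))|\le\zeta,\qquad|\tau(x(e))-T|\le\zeta .
\]
\end{property}

\begin{property}[Escape]\label{p:escape}
(a) The probability that the phase lasts until $\tau(x)=-\zeta$ is at most $e^{-\gamma_0/\epsilon}$.

(b) Let $t_0$ be the first grid time of the phase at which $\tau(x)\le w-\zeta$ and some presynaptic neuron has $S_j\ge2S_0$. For $\Delta\ge\epsilon$, the probability that $t_0$ exists and that the phase lasts until $t_0+\Delta$ with $\tau(x)\ge-\zeta$ is at most
\[
\frac{L}{\nu\ug}\,e^{-\Delta/(L\epsilon)} .
\]
\end{property}

Properties~\ref{p:silent}--\ref{p:burst} hold for every realization of the noise and are proved in Appendix~\ref{app:det}. Property~\ref{p:escape} is proved in Appendix~\ref{app:esc}.

Now suppose that the first neuron bursts when every neuron is inside its window. The vector of \emph{lags} $\phi_i=\tau_i(x_i)$ then belongs to
\[
\mathcal P^{\rm syn}=\{\phi\in\mathbb R^N:\ \min_i\phi_i=0,\ \ \phi_i\le w_i\text{ for all }i\}.
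\]
In the singular limit all neurons burst at once, and the lags at the next onset are given by the return map
\begin{equation}\label{eq:R}
R(\phi)_i=A_i(\phi_i)-\min_jA_j(\phi_j).
\end{equation}
This has the form of the return map in \cite{LS}, but neither the map nor its domain involves the synapses.

\section{Main result: integrate-and-fire model}\label{sec:reduced}

\begin{assumption}[Compression]\label{a:comp}
$c:=\max_\Theta\max_{x\in[\ux,\xH]}|h^0(x)|/H(x)<1$.
\end{assumption}

\begin{assumption}[Recovery]\label{a:rec}
$\max_\Theta B(0)<\min_\Theta\,[A(w)-\tau(\xd)]$.
\end{assumption}

Assumption~\ref{a:rec} says that, after a common onset, all bursts are over before any neuron is back at $\xd$. It is used only in Section~\ref{sec:main}.

As in \cite{LS}, let
\[
d(\phi,\phi')=\max_i(\phi_i-\phi_i')-\min_i(\phi_i-\phi_i').
\]
If both vectors have minimum zero, then $\max_i|\phi_i-\phi_i'|\le d(\phi,\phi')$. For $\delta>0$, let $\mathcal P^\delta$ be the set of $\phi\in\mathcal P^{\rm syn}$ such that $R^k(\phi)_i\le w_i-\delta$ for all $i$ and all $k\ge0$.

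\begin{theorem}[Locking criterion]\label{t:red}
Let Assumptions~\ref{a:rest}--\ref{a:comp} hold, and define $\Omega$ by \eqref{eq:overlap}.
\begin{enumerate}
\item For $\phi,\phi'\in\mathcal P^{\rm syn}$, we have $d(R(\phi),R(\phi'))\le c\,d(\phi,\phi')$.
\item The map $R$ has a fixed point $\phi^*$ with $\phi_i^*<w_i$ for all $i$ if and only if $\Omega>0$. The fixed point is unique, and its period $\min_jA_j(\phi_j^*)$ equals $P:=\min_i\oP_i$.
\item If $\Omega>0$, then $\mathcal P^\delta$ contains every $\phi$ with minimum zero and $d(\phi,\phi^*)\le\Omega/2-\delta$. If moreover
\begin{equation}\label{eq:box}
\Omega\ge2c\max_iw_i+\delta,
\end{equation}
then $\mathcal P^\delta$ contains every $\phi\in\mathcal P^{\rm syn}$ with $\phi_i\le w_i-\delta$ for all $i$.
\end{enumerate}
\end{theorem}

\begin{proof}
The vector $u=\phi-\phi'$ satisfies $\min u\le0\le\max u$. Since $A_i'=-|h_i^0|/H_i\in[-c,0]$ on $[0,w_i]$, each difference $A_i(\phi_i)-A_i(\phi_i')$ lies in $[-c\max u,-c\min u]$. Subtracting a common constant does not change $d$, which proves the first claim.

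A point $\phi\in\mathcal P^{\rm syn}$ is fixed exactly when $A_i(\phi_i)-\phi_i$ is independent of $i$. The common value is at most every $\oP_i$, and it equals $\oP_j$ when $\phi_j=0$. So it is $P$. The equation $A_i(\phi_i)-\phi_i=P$ has a solution in $[0,w_i)$ exactly when $P>\uP_i$. This solution is unique, and it is zero when $\oP_i=P$. This proves the second claim.

The slope of $A_i(\phi)-\phi$ is at most $2$ in modulus, so $w_i-\phi_i^*\ge\Omega/2$. The ball in the third claim therefore lies in $\{\phi_i\le w_i-\delta\}$, and it is invariant by the first claim. Finally, for $\phi\in\mathcal P^{\rm syn}$,
\[
R(\phi)_i\le A_i(0)-\min_jA_j(w_j)\le(\uP_i+w_i+cw_i)-(P-c\max_jw_j),
\]
which is at most $w_i-\delta$ under \eqref{eq:box}.
\end{proof}

\section{Main result: biophysical model}\label{sec:main}

\subsection{Discussion}\label{sec:disc}

\begin{enumerate}
\item The conditions require no fine tuning. Take a family that satisfies Assumptions~\ref{a:rest}--\ref{a:syn}, and a member with $|h^0(\xH)|<H(\xH)$. As $\kappa\to0$, both $\ux$ and $\xd$ tend to $\xH$. Hence Assumptions~\ref{a:noise}--\ref{a:rec} hold for this member at some small fixed $\kappa$, and $\uP<\oP$. By continuity, these assumptions and \eqref{eq:overlap} hold on a neighborhood of the member in $\Theta$. The neighborhood does not depend on $\epsilon$ or on the coupling.

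\item We let each neuron start anywhere on the silent part of its uncoupled cycle. Neuron $i$ begins a silent phase at a deterministic time $e_i^0\le0$, with $|\eta_i|\le r/2$ and $x_i\in[\xd_i,\ox_i]$, and it has no output before that time. Its spontaneous onset is due at
\[
a_i^1=e_i^0+\tau_i(x_i(e_i^0)).
\]
The initial lags are $\phi_i^1=a_i^1-\min_ja_j^1$. We call the initial state \emph{$\delta$-admissible} if $\min_ia_i^1\ge\delta$ and $\phi^1\in\mathcal P^\delta$.

\item Under \eqref{eq:box}, all states with $\delta\le a_i^1\le w_i-\delta$ for every $i$ are $\delta$-admissible. For small $\delta$ they fill the fraction
\begin{equation}\label{eq:fraction}
\prod_i\frac{w_i-2\delta}{\oP_i}
\end{equation}
of the torus of uncoupled phases, however weak the synapses are.
\end{enumerate}

\subsection{Main theorem}

\begin{theorem}[Synchronization at exponentially weak coupling]\label{t:main}
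Let Assumptions~\ref{a:rest}--\ref{a:rec} hold and let $\delta>0$. There are constants $r,\gamma,C_1>0$, depending only on the family, $\kappa$, $\ell$ and $\delta$, with the following property. Consider any strongly connected network \eqref{eq:neuron}, \eqref{eq:input} of neurons from the family, with $\Omega>0$ and a $\delta$-admissible initial state. Let $n\ge1$ and $p\in(0,1)$, and suppose that
\begin{equation}\label{eq:cond}
\og\le\gamma,\qquad
\mathcal E:=\epsilon\,D\,\log\frac{Nn}{p\,\nu\,\ug}\le\gamma .
\end{equation}
Then, with probability at least $1-p$, every neuron completes $n$ bursts, and for all $i,j\in\mathcal N$,
\begin{align}
|s_i^k-s_j^k|&\le C_1\mathcal E, &&1\le k\le n,\label{eq:sync}\\
|\tau_i(x_i(s_i^k))-\phi_i^*|&\le c^{k-1}d(\phi^1,\phi^*)+\delta, &&1\le k\le n,\label{eq:rate}\\
|s_i^{k+1}-s_i^k-P|&\le c^{k}d(\phi^1,\phi^*)+\delta, &&1\le k<n.\label{eq:period}
\end{align}
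\end{theorem}

In particular, \eqref{eq:cond} allows each of $\ug$, $\nu$, $p$, $1/n$ and $1/N$ to be as small as $e^{-\gamma/(5D\epsilon)}$, as long as $\og\le\gamma$.

\begin{proof}
We apply Lemma~\ref{l:single} with $\zeta$ small compared with $\delta$ and with the gap in Assumption~\ref{a:rec}, and we choose $\gamma$ afterwards. The constants in $O(\zeta)$ depend only on the family and $\kappa$. For $\gamma\le1/e$, the logarithm in \eqref{eq:cond} is at least one, so $\epsilon\le\gamma$. The lemma therefore applies when $\gamma$ is small.

\emph{Step 1: the exceptional event.} Put
\[
\Delta=L\epsilon\log\frac{2LNn}{p\,\nu\,\ug}.
\]
Exclude the two events of Property~\ref{p:escape} for the first $n$ silent phases of every neuron. Since $Nn/p\le e^{\gamma/\epsilon}$, the excluded probability is at most
\[
Nn\,e^{-\gamma_0/\epsilon}+p/2\le p
\]
for small $\gamma$. On the remaining event, each of these phases ends with $\tau\ge-\zeta$, and Property~\ref{p:burst} leads to the next one. The rest of the proof is deterministic.

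Define
\[
a_i^k=e_i^{k-1}+\tau_i(x_i(e_i^{k-1})),\quad a^k=\min_ia_i^k,\quad\phi_i^k=a_i^k-a^k,\quad s^k=\min_is_i^k .
\]
By Property~\ref{p:silent}, throughout the $k$-th silent phase of neuron $i$,
\begin{equation}\label{eq:clock}
|t+\tau_i(x_i(t))-a_i^k|\le\zeta .
\end{equation}
Let $t_i^k$ be the time in this phase at which $x_i=\xd_i$. We prove by induction:
\begin{itemize}
\item[(I$_k$)] $d(\phi^k,R^{k-1}(\phi^1))\le C\zeta/(1-c)$, with $C$ the constant of Step~4;
\item[(II$_k$)] every neuron has begun its $k$-th silent phase by time $s^k$, and $\Sigma_i(t)=0$ for $t_i^k\le t\le s^k$.
\end{itemize}
The statement (I$_1$) is trivial. No neuron has any output before $s^1$, so Property~\ref{p:delay} and \eqref{eq:clock} give $s^1\ge a^1-2\zeta>0$. This proves (II$_1$). Now assume (I$_k$) and (II$_k$). Since $\phi^1\in\mathcal P^\delta$ and $\zeta$ is small, $\phi_i^k\le w_i-\delta/2$ for all $i$.

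\emph{Step 2: the first onset.} By (II$_k$) and Property~\ref{p:delay}, the first neuron to burst has $\tau\le\zeta$. A neuron with $a_i^k=a^k$ bursts with $\tau\ge-\zeta$. With \eqref{eq:clock}, these two facts give
\[
|s^k-a^k|\le2\zeta .
\]
Hence any neuron that is still in its $k$-th silent phase at a time $t\ge s^k$ has
\[
\tau_i(x_i(t))\le\phi_i^k+3\zeta\le w_i-\zeta .
\]

\emph{Step 3: the chain reaction.} Let $j\in\mathcal N_i$. By Property~\ref{p:burst}, $S_j\ge2S_0$ at a grid time $t'\in[s_j^k,s_j^k+L\epsilon]$. If $s_i^k>t'$, then Step~2 shows that the time $t_0$ of Property~\ref{p:escape}(b) exists for neuron $i$ and is at most $t'$. In either case,
\[
s_i^k\le s_j^k+L\epsilon+\Delta .
\]
Along a shortest path from the first neuron, we obtain
\[
0\le s_i^k-s^k\le D(L\epsilon+\Delta)\le C_1\mathcal E ,
\]
which is \eqref{eq:sync}. Take $\gamma\le\zeta/C_1$. Then
\begin{equation}\label{eq:onset}
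|s_i^k-a^k|\le3\zeta,\qquad|\tau_i(x_i(s_i^k))-\phi_i^k|\le4\zeta .
\end{equation}

\emph{Step 4: the return.} Property~\ref{p:burst} and \eqref{eq:onset} give
\begin{equation}\label{eq:return}
e_i^k=a^k+B_i(\phi_i^k)+O(\zeta),\qquad a_i^{k+1}=a^k+A_i(\phi_i^k)+O(\zeta).
\end{equation}
Thus $d(\phi^{k+1},R(\phi^k))\le C\zeta$, and the contraction in Theorem~\ref{t:red} yields (I$_{k+1}$). Moreover, by \eqref{eq:clock} and \eqref{eq:return},
\[
e_j^k\le a^k+B_j(0)+O(\zeta),\qquad
t_i^{k+1}\ge a^k+A_i(w_i)-\tau_i(\xd_i)-O(\zeta).
\]
Assumption~\ref{a:rec} now gives $\max_je_j^k<\min_it_i^{k+1}$. No onset precedes the passage through $\xd$, by Property~\ref{p:silent}. So all neurons are silent on $[\max_je_j^k,s^{k+1}]$, and (II$_{k+1}$) follows.

Finally, $d(R^{k-1}(\phi^1),\phi^*)\le c^{k-1}d(\phi^1,\phi^*)$. With (I$_k$) and \eqref{eq:onset}, this proves \eqref{eq:rate}. By \eqref{eq:onset} and \eqref{eq:return},
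\[
s_i^{k+1}-s_i^k=\min_jA_j(\phi_j^k)+O(\zeta).
\]
Since each $A_j$ is $c$-Lipschitz on $[0,w_j]$ and $\min_jA_j(\phi_j^*)=P$, this proves \eqref{eq:period}.
\end{proof}

The next theorem shows that neither the criterion nor the exponential scale of the coupling can be improved, apart from the case $\Omega=0$ and the constant in the exponent.

\begin{theorem}[Converse]\label{t:conv}
Let Assumptions~\ref{a:rest}--\ref{a:noise} hold and let $\delta>0$. There are $r,\gamma>0$ with the following property. Consider any graph and any initial state as in item~2 of Section~\ref{sec:disc}, admissible or not. If $\epsilon\le\gamma$ and $\og\le\gamma$, then, with probability at least $1-Nn\,e^{-\gamma/\epsilon}$,
\[
\uP_i-\delta\le e_i^{k+1}-e_i^k\le\oP_i+\delta,\qquad i\in\mathcal N,\quad1\le k<n .
\]
If in addition $\og\le e^{-\kappa/\epsilon}$, the lower bound improves to $\oP_i-\delta$.
\end{theorem}

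\begin{proof}
Exclude the event of Property~\ref{p:escape}(a) for the first $n$ silent phases of every neuron. Let $\phi=\tau_i(x_i(s_i^{k+1}))$. By Properties~\ref{p:silent} and~\ref{p:burst}, we have $-\zeta\le\phi\le w_i+\zeta$ and
\[
e_i^{k+1}-e_i^k=A_i(\phi)-\phi+O(\zeta).
\]
If $\og\le\sigma$, then $\phi\le\zeta$ by Property~\ref{p:delay}. It remains to take $\zeta$ small.
\end{proof}

If $\Omega<0$, two neurons therefore drift apart by at least $|\Omega|-2\delta$ per cycle. If $\og\le e^{-\kappa/\epsilon}$, any two neurons whose uncoupled periods differ by more than $2\delta$ drift apart.

\section{Examples}\label{sec:ex}

In both examples $Y\equiv0$, so $\kappa_0$ imposes no restriction. We take $b=1$, a large disk $\mathcal D$, and
\[
S(z)=\min\{1,\max\{0,2\operatorname{Re}z-1\}\}.
\]
The spike frequency $\omega$ ranges over any compact subset of $(0,\infty)$.

\emph{The canonical model.} Consider \eqref{eq:canon} with $\theta\in[1,1.7]$, $I=[-2,2]$ and $\kappa=0.405$. The equation for $|z|$ shows that Assumptions~\ref{a:rest}--\ref{a:syn} hold with
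\[
\xH=0,\qquad\ox=1,\qquad\Gamma(x)=\{|z|^2=1+\sqrt{1-x}\}.
\]
We have $\Psi=\theta x^2/2$, so $\xd=-\ux=0.9/\sqrt\theta$, $w=0.9\sqrt\theta$ and $T=\theta+w$. Also, $H\ge49/\theta$ on the whole branch and $H\ge99/\theta$ for $x\le0$. Therefore
\[
c\le\tfrac1{99},\qquad B(0)\le T/49<0.06,\qquad A(w)-\tau(\xd)\ge\theta-0.9\sqrt\theta\ge0.1,
\]
and Assumptions~\ref{a:comp} and~\ref{a:rec} hold. Since $\uP\le50\theta/49<1.74$ and $\oP\ge1.9$, every network from this family has $\Omega>0.16$. Since $2c\max w<0.03$, condition \eqref{eq:box} holds for all $\delta\le0.1$. The uncoupled periods range from below $1.94$ to above $2.87$.

\emph{Arbitrarily large heterogeneity.} Given $\overline\alpha>1$, consider
\[
\dot x=K|z|^2-1,\qquad
\epsilon\dot z=\alpha\left(\frac{1-e^{qx}}{e^q-1}+{\rm i}\omega+2|z|^2-|z|^4\right)z+G,
\]
with $\alpha\in[1,\overline\alpha]$, $q\ge1$ and $K>1$. Put $W=(e^{q/2}-1)/q-1/2$, $\kappa=W/(e^q-1)$ and $I=[-W-2,2]$. Assumptions~\ref{a:rest}--\ref{a:syn} hold as before, with $\xH=0$ and $\ox=1$. Integration gives
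\[
\xd\le\tfrac12,\qquad W/\alpha\le w\le W/\alpha+1/q .
\]
As $K\to\infty$ with $q$ fixed, $B(0)$ and $c$ tend to zero, $\uP\to1$ and $\oP\to1+w$. So Assumptions~\ref{a:comp} and~\ref{a:rec} and condition \eqref{eq:box} hold for large $K$ and small $\delta$. As $q\to\infty$, with $K$ large accordingly, the ratio of the extreme uncoupled periods tends to $\overline\alpha$, and $w/\oP\to1$.

Theorem~\ref{t:main} thus covers families whose uncoupled periods differ by any prescribed factor. For any given $N$, the family can also be chosen so that the fraction \eqref{eq:fraction} is as close to one as desired.

\section{Conclusion}

For a neuron that fires at a fold, the capture window is created by the synapse and vanishes with it. An elliptic burster creates its own window by resting on an unstable branch, so the synapse only has to stand out from the noise. Under our assumptions, this makes the tolerated mismatch, the admissible phases and the rate of convergence independent of the coupling, and it leaves a timing error of order at most $\epsilon\log(1/g)$ when the other quantities in \eqref{eq:cond} are fixed. Two questions remain open: the behavior outside the admissible set, where a neuron can be stimulated shortly before its Hopf point, and the case of synapses without jitter.

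\appendix

\section{One neuron under an arbitrary small input}\label{app:det}

Given $\zeta$, we choose $r$ first and $G_0,\epsilon_0$ last, always with $G_0\le r$ and $\sqrt\epsilon\le r$. The constants $C$ and $O(\cdot)$ do not depend on these choices unless we say so. In every compactness argument, the parameter in $\Theta$ is treated as one more frozen variable. We have $|G|\le2\og+\sigma\le G_0$, so $y$ stays in $\mathcal D$ while $x\in I$. Since $\epsilon\dot y$ is bounded, we can take $\ell_0$ so small that $S(y)$ changes by at most $S_0$ over one cell of the grid.

By Lemma~\ref{l:nei}, in the tube $x\in I$, $|\eta|\le r$, the equations read
\begin{equation}\label{eq:tube}
\epsilon\dot\eta=\Lambda(x)\eta+Q(x,\eta)+\beta(x,\eta)G,\qquad\dot x=h^0(x)+O(r).
\end{equation}
Here $\beta=M(x)b(y)$ is bounded and Lipschitz, and
\[
|Q(x,0)|\le C\sigma,\qquad|\partial_\eta Q|\le C(|\eta|+\epsilon),\qquad|\partial_xQ|\le C .
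\]
It follows that
\begin{align}
\epsilon D^+|\eta|&\le(\mu(x)+C|\eta|+C\epsilon)|\eta|+C(\sigma+|G|),\label{eq:eta}\\
\epsilon D^+|\chi|&\le-\lambda_0|\chi|+C(r^2+G_0),\label{eq:chi}\\
\tfrac{d}{dt}\tau(x)&=-1+O(r),\qquad\tfrac{d}{dt}\Psi(x)=\mu(x)+O(r).\label{eq:slow}
\end{align}

Let $\mathcal B$ be the set of $(x,y)$ with $x<\ox$ whose frozen orbit tends to $\Gamma(x)$. By hyperbolicity, $\mathcal B$ is relatively open, and the attraction is uniform on its compact subsets. The strong stable manifold is tangent to $\{z=0\}$. So for small $r$, Assumption~\ref{a:spike}(b) shows that the compact set
\[
\{x\le\xH,\ |\eta|=r,\ |\chi|\le|z|\},
\]
taken at $\epsilon=0$, has a compact neighborhood $\mathcal K\subset\mathcal B$. Hence there is $\varrho>0$, depending on $r$, such that for small $\epsilon$,
\begin{equation}\label{eq:K}
\{x\le\xH+\varrho,\ |\eta|=r,\ |\chi|\le|z|\}\subset\mathcal K .
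\end{equation}
Put $x^{\rm m}=(\xH+\xd)/2$. We also require $\xH+\varrho<x^{\rm m}$ and $\tau(\xH+\varrho)\le w+\zeta$.

\begin{proof}[Proof of Property~\ref{p:silent}]
The first sentence follows for small $r$ from Assumption~\ref{a:syn} and \eqref{eq:slow}, because the time spent in the tube is bounded.

For $x\ge x^{\rm m}$, the rate $\mu$ is below a negative constant that does not depend on $r$. By \eqref{eq:eta}, the neuron stays in $|\eta|<r$ there. It needs a time of order one to reach $x^{\rm m}$, so it arrives with $|\eta|\le CG_0+o(1)$ as $\epsilon\to0$.

For $x\ge\xH+\varrho$, we have $\mu\le-\mu_1$ for some $\mu_1>0$. Choose $r_1<r$ with $Cr_1\le\mu_1/2$. For small $G_0$ and $\epsilon$, the neuron has $|\eta|\le r_1$ at $x^{\rm m}$, and by \eqref{eq:eta} it cannot leave this ball while $x\ge\xH+\varrho$. So the onset has $x\le\xH+\varrho$.

By \eqref{eq:chi}, the onset also has $|\chi|\le C(r^2+G_0)+o(1)\le r/2$. Hence the onset point lies in $\mathcal K$, by \eqref{eq:K}.
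\end{proof}

\begin{proof}[Proof of Property~\ref{p:delay}]
After the passage through $\xd$ we have $|G|\le3\sigma$. Integrate \eqref{eq:eta} from this passage to the onset $s$, using \eqref{eq:slow}, $\Psi(\xd)=\kappa$ and $\Psi\ge0$. This gives
\[
r=|\eta(s)|\le\frac C\epsilon\exp\frac{\Psi(x(s))-\kappa+Cr}{\epsilon}.
\]
We know that $x(s)\le x^{\rm m}$. If also $\tau(x(s))>\zeta$, then $\kappa-\Psi(x(s))$ exceeds a positive constant that depends on $\zeta$ but not on $r$. This is impossible for small $r$ and $\epsilon$.
\end{proof}

\begin{proof}[Proof of Property~\ref{p:burst}]
We work in the fast time $t/\epsilon$. On an interval of fixed length, the true solution converges uniformly to the frozen one as $\epsilon,G_0\to0$.

\emph{A dichotomy at the fold.} We use invariant measures, as in \cite{AV}. There is $L_1$ such that every frozen orbit in $\mathcal D$ at $x=\ox$ either enters $\{|M(y-Y)|<r/4\}$ within time $L_1$, or has an average of $h$ over $[0,L_1]$ greater than $H(\ox)/2$.

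Indeed, suppose not. The occupation measures of longer and longer counterexamples then accumulate at an invariant probability measure that gives no mass to $Y(\ox)$ and has $\int h\le H(\ox)/2$. By Poincar\'e recurrence and Assumption~\ref{a:spike}(c), this measure is carried by $\Gamma(\ox)$. So $\int h=H(\ox)$, a contradiction.

Choose $\zeta'>0$ much smaller than $\zeta$, and so small that the dichotomy holds for true solutions starting with $|x-\ox|\le2\zeta'$, with the ball $|\eta|\le r/2$ and the bound $H(\ox)/4$.

\emph{The spiking branch.} Let $\mathcal U\subset\mathcal B$ be a closed tube around the orbits $\Gamma(x)$, $x\le\ox-\zeta'$. Take it so thin that frozen orbits starting in $\mathcal U$ stay outside $|\eta|\le2r$. By uniform attraction, there is $L_2$ such that each frozen orbit from $\mathcal K\cup\mathcal U$ has three features:
\begin{itemize}
\item at time $L_2$, its distance from $\Gamma(x)$ is at most half the radius of $\mathcal U$;
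\item its average of $h$ over $[0,L_2]$ is within $\zeta'$ of $H(x)$;
\item it reaches $S\ge7S_0/2$ before time $L_2-1$.
\end{itemize}
Cut the true solution after the onset into blocks of length $L_2$. In the first block, $x<\xd$, and $S$ reaches $3S_0$. So $S\ge2S_0$ at the next grid time, which proves the first assertion for any $L\ge L_2$.

By induction, the solution is in $\mathcal U$ at the end of each block until $x$ passes $\ox-\zeta'$, and the burst cannot end before then. In each block, $x$ increases by $\epsilon L_2(H(x)+O(\zeta'))$. So $x$ reaches $\ox-\zeta'$ at time $s+B(\tau(x(s)))+O(\zeta')$.

\emph{The end of the burst.} Continue with blocks of length $L_1$. By the dichotomy, within a further slow time $O(\zeta')$ either the burst ends or $x$ passes $\ox+\zeta'$. For $x\in[\ox+\zeta',\ox+2\zeta']$, the equilibrium $Y(x)$ attracts $\mathcal D$ uniformly. In the second case the burst therefore ends within a fast time that does not depend on $\epsilon$. In both cases $x(e)=\ox+O(\zeta')$, and the two estimates follow.
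\end{proof}

\section{Escape from the unstable branch}\label{app:esc}

The unstable mode rotates, so the contributions of different presynaptic spikes can cancel. We therefore do not bound the response from below. We show instead that two values of a single noise variable cannot both keep the neuron silent, unless they are very close. Escape estimates for diffusions can be found in \cite{BG,Bak}. Here the noise is bounded, and its amplitude is set by the rest of the network.

\begin{lemma}\label{l:anti}
Fix $\mu_0>0$. If $\ell_0$ is small, depending only on the family, and $r,\epsilon$ are small, depending also on $\mu_0$, then the following holds. Let $t_0$ be a grid-valued stopping time, determined by the noise in the cells before it. Let $\Delta\ge\epsilon$, $u_0>0$ and $\Phi$ be constants. Let $E$ be the event that $t_0<\infty$ and
\begin{itemize}
\item $x_i\in I$, $|\eta_i|\le r$ and $\mu_i(x_i)\ge\mu_0$ on $[t_0,t_0+\Delta]$;
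\item $u:=\sigma+\nu\Sigma_i\ge u_0$ on the cell that starts at $t_0$;
\item $\int_{t_0}^{t_0+\Delta}\mu_i(x_i)\,dt\ge\Phi$.
\end{itemize}
Then
\[
\Pr(E)\le\frac C{u_0}\exp\left(-\frac{\Phi-Cr\Delta}{\epsilon}\right).
\]
\end{lemma}

\begin{proof}
Fix the value of $t_0$ and all noise variables except the value of $\xi_i$ on the cell that starts at $t_0$. Suppose that two values $\xi\ne\xi'$ both produce $E$. In both solutions, neuron $i$ has no output on $[t_0,t_0+\Delta]$. By uniqueness, all other neurons follow the same trajectories on this interval, so $\Sigma_i$ is the same in both. Let $(\tilde x,\tilde\eta)=(\tilde x,\tilde z,\tilde\chi)$ be the difference between the two states of neuron $i$. It vanishes at $t_0$.

\emph{The first cell.} The two inputs differ by $(\xi-\xi')u(t)$, which has constant sign. Put
\[
v=\frac{|\xi-\xi'|}{\epsilon}\int_{t_0}^{t_0+\epsilon\ell}u\,dt\ \ge\ \ell u_0|\xi-\xi'| .
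\]
Gronwall's inequality bounds the difference of the states by $Cv$ on this cell. Substituting this bound into the equations, we find at the end of the cell
\[
\tilde\eta=\pm\beta_0v+O((\ell+r)v),\qquad\tilde x=O(\epsilon v),
\]
where $\beta_0=M(x)b(Y(x))$ at $x=x_i(t_0)$. The constants here do not depend on $\ell$. By Assumption~\ref{a:rest}, the $z$-component of $\beta_0$ is bounded away from zero. So for small $\ell_0$, $r$ and $\epsilon$, there is a constant $K\ge1$ of the family such that
\begin{equation}\label{eq:cone}
|\tilde z|\ge v/K,\qquad|\tilde\chi|\le K|\tilde z|,\qquad|\tilde x|\le\sqrt\epsilon\,|\tilde z| .
\end{equation}

\emph{Later cells.} The two inputs now agree. As long as the last two inequalities in \eqref{eq:cone} hold, \eqref{eq:tube} and $G_0,\sqrt\epsilon\le r$ give
\[
\epsilon\dot{\tilde\eta}=\Lambda(x)\tilde\eta+O(r|\tilde z|),\qquad\dot{\tilde x}=O(|\tilde z|),
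\]
where $x$ belongs to the first solution. For $Cr\le\mu_0/2$, we obtain
\[
\epsilon\tfrac d{dt}|\tilde z|\ge(\mu(x)-Cr)|\tilde z|\ge\tfrac{\mu_0}2|\tilde z|,\qquad
\epsilon D^+|\tilde\chi|\le-\lambda_0|\tilde\chi|+Cr|\tilde z| .
\]
Where $|\tilde\chi|=K|\tilde z|$, the left side decreases and the right side increases. Where $|\tilde x|=\sqrt\epsilon|\tilde z|$, the left side grows at rate $O(|\tilde z|)$ and the right side at rate at least $\mu_0|\tilde z|/(2\sqrt\epsilon)$. So both inequalities persist until $t_0+\Delta$.

Both solutions are still in the tube at that time, and the first cell contributes only $O(\epsilon)$ to $\int\mu$. Hence
\[
2r\ge|\tilde z(t_0+\Delta)|\ge\frac{u_0|\xi-\xi'|}{C}\exp\frac{\Phi-Cr\Delta}{\epsilon}.
\]
This bounds the diameter of the set of values that produce $E$. The free variable is uniform on $[-1,1]$. It is independent of the fixed variables, which determine whether $t_0$ takes the given value. Fubini's theorem and summation over the values of $t_0$ finish the proof.
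\end{proof}

\begin{proof}[Proof of Property~\ref{p:escape}]
Define $\gamma_0>0$ by
\[
4\gamma_0=\min_\Theta\left[\Psi(\tau^{-1}(-\zeta/2))-\kappa\right].
\]
Choose $\zeta_1\in(0,\zeta]$ such that $\Psi\le\gamma_0$ wherever $|\tau-w|\le2\zeta_1$. Let $\mu_0>0$ be the minimum of $\mu$ over $\Theta$ and $-\zeta\le\tau\le w-\zeta_1$. These constants depend on $\zeta$ but not on $r$.

For (a), let $t_0$ be the first grid time of the phase at which $\tau(x)\le w-\zeta_1$, and put $\Delta=w-\zeta_1+3\zeta/4$. Suppose that the phase lasts until $\tau(x)=-\zeta$. By \eqref{eq:slow}, for small $r$ it then contains $[t_0,t_0+\Delta]$, and $\tau(x(t_0+\Delta))\le-\zeta/2$. So the integral of $\mu$ over this interval is at least $\Phi=\kappa+3\gamma_0-Cr$. Lemma~\ref{l:anti} with $u_0=\sigma$ bounds the probability by
\[
C\,e^{-(3\gamma_0-Cr)/\epsilon}\le e^{-\gamma_0/\epsilon}
\]
for small $r$ and $\epsilon$.

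For (b), the presynaptic output stays at least $S_0$ on the cell that starts at $t_0$. Apply Lemma~\ref{l:anti} with $u_0=\nu\ug S_0$ and $\Phi=\mu_0\Delta$. For $Cr\le\mu_0/2$, the probability is at most $C(\nu\ug)^{-1}e^{-\mu_0\Delta/(2\epsilon)}$. This is the claimed bound once $L$ is large enough.
\end{proof}

\end{document}
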